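# No support containment without incoherence: The limits of nonconvex regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Under an incoherence condition, the Lasso selects no irrelevant variable, however weak the relevant ones are. Loh and Wainwright showed that nonconvex regularizers can dispense with incoherence if every nonzero coefficient is large. We ask whether any regularizer can dispense with both assumptions, and show that none can. The regularizer may be nonconvex, nonseparable, discontinuous and tailored to the design.

For every $\eta>1$, we construct a nearly orthogonal design with incoherence parameter at most $\eta$. On this design, any regularized least squares estimator that avoids false inclusions for all $k$-sparse signals under bounded noise must miss a coefficient $e^{ck}$ times the noise level. The Lasso's threshold $\eta=1$ is therefore sharp for all regularizers. Over designs with restricted isometry constant $\omega$, the optimal loss is $\exp(\Theta(k\omega^2))$. For Gaussian noise and a fixed error probability, we prove a superpolynomial loss on nearly orthogonal designs, and a stretched exponential loss on designs with condition number at most $k$.

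## 1 Introduction

A basic requirement of a sparse regression method is that the variables it reports be relevant. For the Lasso, this is governed by the incoherence, or irrepresentable, condition [13, 15, 18]. When the condition holds, the estimated support is contained in the true one, and the $\ell_\infty$-error is of the order of the noise. Nothing is assumed about the sizes of the coefficients: large ones are found, and small ones do no harm.

Incoherence is restrictive, and nonconvex penalties such as the SCAD [5] and MCP [16] offer a way around it. Loh and Wainwright [11] proved that such programs have a unique stationary point, with guarantees of two kinds. Part (a) of their Corollary 1 gives support containment and an $\ell_\infty$-bound for signals of any size, under incoherence. Part (b) removes incoherence, but imposes a beta-min condition. Feng and Zhang [6] weakened the design assumptions and admitted nonseparable penalties, again with a signal strength condition for selection consistency.

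Thus an assumption on the observed design has been exchanged for an assumption on the unknown signal. Is this exchange a feature of the particular penalties, or would a better regularizer need neither assumption?

We show that the exchange is unavoidable. Our lower bounds hold for least squares plus an arbitrary function of the parameter.

1. **The incoherence threshold is exactly 1.** Below it, the Lasso avoids false inclusions at no cost in rate. Arbitrarily little above it, every regularizer can be forced to pay a factor exponential in the sparsity (Theorem 1).
2. **The exponent can be determined.** Under a restricted isometry constant $\omega$, the worst-case factor is $\exp(\Theta(k\omega^2))$. An explicit penalty attains it (Theorem 2).
3. **The obstruction persists under Gaussian noise,** even if the guarantee may fail 10% of the time (Theorem 3).

The limitation belongs to regularization itself. On the designs of Theorem 1, thresholded least squares loses only a constant factor.

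Earlier necessity results concern specific convex families: the Lasso [15, 18], the weighted Lasso [14], and geometrically decomposable penalties [10]. Celentano and Montanari [3] give estimation barriers for convex penalties. For nonconvex penalties, Zhang, Wainwright and Jordan [17] prove a polynomial loss in prediction error for some local minimum of a coordinate-separable program on an ill-conditioned design. Jin, Zhang and Zhang [8] show that subset selection can have a suboptimal Hamming error. We know of no earlier superpolynomial lower bound, or sharp incoherence threshold, that covers all regularizers.

Section 2 states the problem and describes the proof technique. Section 3 contains the main results, and Section 4 discusses their scope. Proofs are in the appendices.

**Notation.** We write $|||\cdot|||_2$ and $|||\cdot|||_\infty$ for the spectral and $\ell_\infty$-operator norms. The letters $c$ and $C$ denote positive constants that may change from line to line. They do not depend on $(n,p,k)$, the noise level or the regularizer.

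## 2 Problem formulation

### 2.1 Regularized estimators

We observe $y=X\beta^*+\epsilon$, where $\beta^*\in\mathbb R^p$ is $k$-sparse and each column of $X\in\mathbb R^{n\times p}$ has norm $\sqrt n$. Let $\Gamma=X^TX/n$. We say that $X$ *contains* a matrix if that matrix is a principal submatrix of $\Gamma$.

A *regularized estimator* is a measurable map $\widehat\beta$ such that

$$
\widehat\beta(y)\in\arg\min_{\beta\in\mathbb R^p}\Big\{\frac1{2n}\|y-X\beta\|_2^2+\rho(\beta)\Big\}\qquad\text{for all } y. \tag{1}
$$

Here $\rho:\mathbb R^p\to\mathbb R\cup\{+\infty\}$ is any function that is not identically infinite. It may depend on $X$, $k$ and the noise level, but not on $y$.

The class includes best subset selection, sorted and trimmed penalties, and posterior modes with known noise variance. Side constraints are absorbed into $\rho$. The unique stationary points of the least squares programs in [11] are global minimizers, so they are covered as well.

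### 2.2 Support containment

We study the requirement

$$
\operatorname{supp}(\widehat\beta)\subseteq\operatorname{supp}(\beta^*). \tag{2}
$$

It comes in a deterministic and a Gaussian version.

- An estimator is *safe at noise level $\tau$* if (2) holds for every $k$-sparse $\beta^*$ and every $\epsilon$ with $\|X^T\epsilon/n\|_\infty\le\tau$.
- It is *safe with confidence $1-\delta$* if, for every $k$-sparse $\beta^*$, (2) holds with probability at least $1-\delta$ when $\epsilon\sim N(0,\sigma^2I)$.

The first version, with $\tau=\sigma\sqrt{2\log(2p/\delta)/n}$, implies the second. Since the support is unknown, the relevant incoherence parameter is

$$
\eta_k(\Gamma)=\max_{|S|\le k}|||\Gamma_{S^cS}\Gamma_{SS}^{-1}|||_\infty .
$$

Our benchmark is the standard guarantee for the Lasso [13, 15]. Suppose that $\eta_k(\Gamma)\le\eta<1$, and that $\lambda_{\min}(\Gamma_{SS})\ge\alpha>0$ whenever $|S|\le k$. Then the Lasso with $\lambda=4\tau/(1-\eta)$ is safe at noise level $\tau$, and

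$$
\|\widehat\beta-\beta^*\|_\infty\le\frac{10\,\tau}{\alpha(1-\eta)}. \tag{3}
$$

Indeed, the dual vector in the primal-dual witness construction is at most $\eta+(1+\eta)\tau/\lambda<1$ in magnitude off the support. The error is at most $(\lambda+\tau)|||\Gamma_{SS}^{-1}|||_\infty$, and block inversion gives $|||\Gamma_{SS}^{-1}|||_\infty\le(1+\eta)/\alpha$.

### 2.3 The chain technique

In the proofs, we rescale so that $y=A\beta^*+w$, where $A=X/\sqrt n$ has unit columns $x_j$. Coefficients are measured in units of $\tau$ in the deterministic case. In the Gaussian case they are measured in units of $\sigma/\sqrt n$, so that $w\sim N(0,I)$.

Each lower bound uses only $k$ linearly independent columns, which we index by $[k]$. For $S\subseteq[k]$, let $V_S$ be the span of $\{x_j\}_{j\in S}$. Let $P_S$ and $P_S^\perp$ be the projections onto $V_S$ and its orthogonal complement. Define

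$$
\phi(y)=\sup_{\operatorname{supp}(\beta)\subseteq[k]}\Big\{\langle y,A\beta\rangle-\tfrac12\|A\beta\|_2^2-\rho(\beta)\Big\}.
$$

This function is convex whatever $\rho$ is. It is the potential used by Gribonval and Nikolova [7] to characterize proximity operators of nonconvex penalties. It is finite, because (1) has a solution and safety forces $\rho(0)<\infty$.

If $\operatorname{supp}\widehat\beta(y)\subseteq S\subseteq[k]$, then $A\widehat\beta(y)$ is a subgradient of $\phi$ at $y$ that lies in $V_S$. Hence

$$
\operatorname{supp}\widehat\beta(y)\subseteq S\ \text{ and }\ P_Sy'=P_Sy\quad\Longrightarrow\quad\phi(y)\le\phi(y'). \tag{4}
$$

Call $y\to y^+$ a *step* if, for some $S\subseteq[k]$,

$$
P_Sy^+=P_Sy\qquad\text{and}\qquad\|P_S^\perp y^+\|_2\le1 .
$$

A *chain* is a sequence of steps. For a safe estimator, $\phi$ cannot increase along a chain. This has the following consequence.

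**Lemma 1.** *Suppose a chain of $N\ge1$ steps leads from $0$ to $Kx_i$, and let $|t|<K$.*

*(a) If $\widehat\beta$ is safe at noise level $1$, then $\widehat\beta(tx_i)=0$.*

*(b) If $\widehat\beta$ is safe with confidence $1-\delta$, then $\mathbb P(\widehat\beta(tx_i+w)=0)\ge1-6N\sqrt\delta$.*

It remains to build chains that travel far, a problem in which the regularizer no longer appears. For $i\notin T$, let $u_{i|T}$ be the unit vector along $P_T^\perp x_i$. Write $\Gamma_{ij\cdot T}=\langle x_i,P_T^\perp x_j\rangle$ for the partial covariance.

We say that $(i,T)$ *has reach $a$ in $N$ steps* if, for all $y\in V_T$ and $|t|\le a$, a chain of at most $N$ steps leads from $y$ to $y+tu_{i|T}$. Every pair has reach $1$ in one step, using $S=T$.

**Lemma 2.** *Let $j_1,\dots,j_r$ be distinct indices outside $T\cup\{i\}$, and put $T_s=T\cup\{j_1,\dots,j_{s-1}\}$. Suppose each $(j_s,T_s)$ has reach $a_s$ in $N_s$ steps. Then $(i,T)$ has reach $\sum_s|\Gamma_{ij_s\cdot T_s}|\,a_s$ in $1+\sum_sN_s$ steps.*

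In words, several signals that the estimator must ignore can combine to imitate a larger signal on another variable. The estimator must then ignore that signal too, and the argument repeats. Both lemmas are proved in Appendix A.

## 3 Main results and consequences

### 3.1 The incoherence threshold

Our first theorem shows that (3) has no analog for any $\eta>1$, whichever regularizer is used.

**Theorem 1.** *For every $\eta>1$ and $\omega\in(0,\frac12]$, there is a constant $c>0$ such that the following holds for all sufficiently large $k$. There is a $k\times k$ correlation matrix $\Gamma^\circ$ satisfying*

$$
|||\Gamma^\circ-I|||_2\le\omega,\qquad\eta_k(\Gamma^\circ)\le\eta,\qquad\max_S|||(\Gamma^\circ_{SS})^{-1}|||_\infty\le1+\eta, \tag{5}
$$

*with the following property. Let $X$ contain a matrix within spectral distance $c$ of $\Gamma^\circ$, and let $\widehat\beta$ be any regularized estimator.*

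*(a) If $\widehat\beta$ is safe at noise level $\tau$, then $\widehat\beta(X\beta^*)=0$ for some $1$-sparse $\beta^*$ with*

$$
\|\beta^*\|_\infty\ge e^{ck}\,\tau .
$$

*(b) If $\widehat\beta$ is safe with confidence $1-\delta$, where $\delta\le c$, then $\mathbb P(\widehat\beta=0)\ge\frac12$ for some $1$-sparse $\beta^*$ with*

$$
\|\beta^*\|_\infty\ge c\min\{e^{ck},\,\delta^{-c}\}\,\frac{\sigma}{\sqrt n}.
$$

The proof is in Appendix B.

**Remark.** The selection problem on these designs is statistically easy. Take $n\ge p$ and $\Gamma=\operatorname{diag}(\Gamma^\circ,I_{p-k})$. By (5), least squares has $\ell_\infty$-error at most $(1+\eta)\tau$. Thresholding at that level is safe and has error at most $2(1+\eta)\tau$. The design also meets the eigenvalue and $\ell_\infty$-operator conditions under which [11] obtains the oracle property from a beta-min assumption.

The failure probability in Corollary 1 of [11] is $c_1\exp(-c_2\min\{k,\log p\})$. At that confidence level, part (b) replaces the usual factor $\sqrt{\log p}$ by $\min\{e^{ck},p^c\}$.

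Since the theorem tolerates perturbations of constant size, it also applies to high-dimensional random designs. Draw the rows of $X$ from $N(0,\operatorname{diag}(\Gamma^\circ,I))$ and normalize the columns. Standard covariance concentration verifies the hypothesis with high probability once $n\ge Ck$, for any $p\ge k$. Safety is then understood conditionally on $X$.

### 3.2 The exact exponent

Our second theorem shows that safety is always attainable on a nearly orthogonal design, and determines its cost.

**Theorem 2.** *Let $k\ge1$ and $\omega\in(0,\frac12]$.*

*(a) Suppose $|||\Gamma_{UU}-I|||_2\le\omega$ whenever $|U|\le2k$. Define*

$$
\lambda_m=(2+12\omega\sqrt k)(1+8\omega^2)^{(k-m)/2}\,\tau,\qquad
\rho(\beta)=\begin{cases}\frac12\sum_{m=1}^{\|\beta\|_0}\lambda_m^2,&\|\beta\|_0\le k,\\+\infty,&\text{otherwise.}\end{cases}
$$

*Then the estimator (1) is safe at noise level $\tau$. For the same signals and noise vectors,*

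$$
\|\widehat\beta-\beta^*\|_\infty\le16\,e^{5k\omega^2}\tau .
$$

*(b) There is a $k\times k$ correlation matrix $\Gamma^\circ$ with $|||\Gamma^\circ-I|||_2\le\omega$ such that, on any design containing $\Gamma^\circ$, every regularized estimator that is safe at noise level $\tau$ has $\widehat\beta(X\beta^*)=0$ for some $1$-sparse $\beta^*$ with*

$$
\|\beta^*\|_\infty\ge\tfrac18\,e^{ck\omega^2}\tau .
$$

*Here $c>0$ is a universal constant.*

The proof is in Appendix C.

**Remark.** The penalty in part (a) depends on the design only through $\omega$. Thus tailoring the regularizer to $X$ cannot improve the order of the worst-case exponent. Part (a) also shows that the order $k$ of the exponent in Theorem 1(a) is correct. Penalties that are nonlinear in the model size are classical [2]. Here the geometric decay of the increments is what prevents false inclusions.

### 3.3 Gaussian noise at a fixed confidence level

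Theorem 1(b) gives only a constant when $\delta$ is fixed, because it takes a union bound over a long chain. An irregular penalty might conceivably use its permitted failures to break every chain. Our last theorem shows that even then it cannot obtain a polynomial error bound.

Suppose that $\epsilon\sim N(0,\sigma^2I)$, and that a regularized estimator satisfies

$$
\mathbb P\Big(\operatorname{supp}(\widehat\beta)\subseteq\operatorname{supp}(\beta^*)\ \text{ and }\ \|\widehat\beta-\beta^*\|_\infty\le K\frac{\sigma}{\sqrt n}\Big)\ge0.9 \tag{6}
$$

for every $k$-sparse $\beta^*$.

**Theorem 3.**

*(a) For every $\omega\in(0,\frac12]$, there is $c>0$ such that the following holds for all sufficiently large $k$. There is a $k\times k$ correlation matrix $\Gamma^\circ$ with $|||\Gamma^\circ-I|||_2\le\omega$ such that, on any design containing it, (6) implies*

$$
K\ge\exp(c\log^2k).
$$

*(b) For all sufficiently large $k$, there is a $k\times k$ correlation matrix with condition number at most $k$ such that, on any design containing it, (6) implies*

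$$
K\ge\exp(k^{1/7}).
$$

For comparison, when $p=k$, thresholded least squares achieves $K=O(\sqrt{\log k})$ in case (a) and $K=O(\sqrt{k\log k})$ in case (b).

The proof, in Appendix D, uses convexity of $\phi$ to turn each possible failure of safety into a bounded, mean-zero displacement. These displacements accumulate as a martingale, which permits superpolynomially many uses of (6).

## 4 Discussion

Nonconvex regularization removes the incoherence condition because it can exploit strong signals. When arbitrary sparse signals are admitted, no regularizer improves on the Lasso's worst-case threshold. A method that needs neither assumption must leave the class (1), for instance by thresholding after estimation.

Our results have three limitations. They concern global minimizers, with tuning that does not depend on the response, so cross-validation is not covered. They exhibit hard designs for each $\eta>1$, and do not assert that every such design is hard. Finally, the bounds do not match for Gaussian noise at a fixed confidence level. There, for constant $\omega$, we show only that the optimal worst-case factor lies between $\exp(c\log^2k)$ and $e^{Ck}\sqrt{\log p}$.

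## A Proofs of the chain lemmas

### A.1 Proof of Lemma 1

Consider a step $y\to y^+$ with set $S$. The point $y^+$ is a signal supported in $S$ plus a noise vector of Euclidean norm at most $1$. Safety and (4) therefore give $\phi(y^+)\le\phi(y)$. The negative of a chain is also a chain, so $\phi(\pm Kx_i)\le\phi(0)$.

Safety gives $\widehat\beta(0)=0$, so $0$ minimizes $\phi$. It also gives $A\widehat\beta(tx_i)=bx_i$, where $b$ is the only possibly nonzero coordinate of the estimate. By the subgradient inequality,

$$
\phi(0)\ge\phi(\pm Kx_i)\ge\phi(tx_i)+b(\pm K-t)\ge\phi(0)+b(\pm K-t). \tag{7}
$$

Since $|t|<K$, the two signs force $b=0$. This proves (a).

For (b), fix a step. The likelihood ratio of $N(y^+,I)$ to $N(P_Sy^+,I)$ has second moment at most $e$. By the Cauchy–Schwarz inequality,

$$
\mathbb P\big(\operatorname{supp}\widehat\beta(y^++w)\not\subseteq S\big)\le\sqrt{e\delta}.
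$$

Outside this event, (4) gives $\phi(y^++w)\le\phi(y+w)$.

Use the same $w$ for all steps of the chain and its negative. Require also that $\widehat\beta(w)=0$ and $\operatorname{supp}\widehat\beta(tx_i+w)\subseteq\{i\}$. The total failure probability is at most $2N\sqrt{e\delta}+2\delta\le6N\sqrt\delta$. On the remaining event, (7) holds with every argument of $\phi$ shifted by $w$. ∎

### A.2 Proof of Lemma 2

Write $u_s=u_{j_s|T_s}$, and let $y\in V_T$ and $|t_s|\le a_s$. The point $y+\sum_{s'<s}t_{s'}u_{s'}$ lies in $V_{T_s}$. We may therefore concatenate the given chains to reach $y+\sum_st_su_s$.

One further step projects this point onto $V_{T\cup\{i\}}$. Since each $u_s$ is orthogonal to $V_T$, the result is

$$
y+\Big(\sum_st_s\langle u_s,u_{i|T}\rangle\Big)u_{i|T},
\qquad\text{where}\quad
\langle u_s,u_{i|T}\rangle=\frac{\Gamma_{ij_s\cdot T_s}}{\|P_T^\perp x_i\|_2\,\|P_{T_s}^\perp x_{j_s}\|_2}.
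$$

The denominator is at most $1$. Varying the $t_s$ gives the claimed reach. ∎

### A.3 A walk expansion

Suppose $\Gamma=I-R$, where $R$ has zero diagonal and $|||R|||_2<1$. For distinct $i,j\notin T$, the Neumann series gives

$$
-\Gamma_{ij\cdot T}=R_{ij}+\sum_{l\ge0}R_{iT}R_{TT}^{\,l}R_{Tj}. \tag{8}
$$

The right side sums the products of entries of $R$ over all walks from $i$ to $j$ whose interior vertices lie in $T$. This is a walk-sum in the sense of [12].

## B Proof of Theorem 1

We use two results on graphs.

- For all $d\ge3$, there are finite $d$-regular graphs of arbitrarily large girth [4].
- There is a universal $C_0$ such that every graph of maximum degree at most $d\ge3$ has a signed adjacency matrix with spectral norm at most $C_0\sqrt{d\log^3d}$ [1, Theorem 3.1].

### B.1 The design

Let $r=\eta/(1+\eta)>\frac12$ and $\theta=r/(d+2)$. Choose $d$ large enough that

$$
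2(d-1)\theta>1\qquad\text{and}\qquad C_0\theta\sqrt{(d+2)\log^3(d+2)}\le\omega .
$$

Fix $\vartheta\in(0,\theta)$ with $\gamma:=2(d-1)\vartheta>1$, and then an integer $h\ge1$ with $\vartheta^2\gamma^h\ge4$. Let $H$ be a $d$-regular graph with girth greater than $2h+1$. These choices depend only on $(\eta,\omega)$.

Take $M=\lfloor k/(2|H|)\rfloor$ disjoint copies $H_1,\dots,H_M$ of $H$, where $|H|$ is the number of vertices. Write $(v,m)$ for the copy of $v$ in $H_m$. For each $v$ and each $m<M$, add a *link vertex* adjacent only to $(v,m)$ and $(v,m+1)$. Add isolated vertices to bring the total to $k$.

This graph has maximum degree at most $d+2$. Let $R$ be $\theta$ times a signed adjacency matrix supplied by [1], and set $\Gamma^\circ=I-R$. Then $|||R|||_2\le\omega$ and $|||R|||_\infty\le r$. By the Neumann series, for every $S$,

$$
|||(\Gamma^\circ_{SS})^{-1}|||_\infty\le\frac1{1-r}=1+\eta,\qquad
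|||\Gamma^\circ_{S^cS}(\Gamma^\circ_{SS})^{-1}|||_\infty\le\frac r{1-r}=\eta .
$$

This proves (5).

Now let $\Gamma$ denote the $k\times k$ matrix contained in the design. On matrices with spectrum in $[\frac14,2]$, the quantity $\Gamma_{ij\cdot T}=\Gamma_{ij}-\Gamma_{iT}\Gamma_{TT}^{-1}\Gamma_{Tj}$ is Lipschitz in spectral norm, with a universal constant. Hence, if $c$ is small enough, then for all $i,j,T$ and $1\le s\le h$,

$$
|\Gamma^\circ_{ij\cdot T}|\ge\theta^s\quad\Longrightarrow\quad|\Gamma_{ij\cdot T}|\ge\vartheta^s. \tag{9}
$$

### B.2 Main part of proof

**Lemma 3.** *There is a constant $C>1$ such that the following holds for every $m\le M$. If $i\in H_m$ and $T\subseteq(H_m\cup\dots\cup H_M)\setminus\{i\}$, then $(i,T)$ has reach $2^{m-1}$ in $C^m$ steps.*

Taking $T=\emptyset$ gives a chain of at most $C^m$ steps from $0$ to $2^{m-1}x_i$. Part (a) follows from Lemma 1(a), with $m=M$ and $t=2^{M-2}$.

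For part (b), let $m\le M$ be the largest positive integer with $6C^m\sqrt\delta\le\frac12$. Such an $m$ exists when $\delta$ is below a constant. Lemma 1(b) applies with $t=2^{m-2}\ge c\min\{e^{ck},\delta^{-c}\}$. ∎

### B.3 Proof of Lemma 3

The case $m=1$ is immediate. Assume the claim for $m$. Fix $v$ and a set $T\subseteq H_{m+1}\cup\dots\cup H_M$ that does not contain $(v,m+1)$.

**Amplification inside $H_m$.** Choose a complete $(d-1)$-ary tree $\mathcal T\subseteq H_m$ of depth $h$, rooted at $(v,m)$. By the girth condition, it is an induced subgraph. No edge joins $\mathcal T$ to $T$.

Define $\alpha_0=1$ and $\alpha_l=\sum_{s=1}^l(\gamma/2)^s\alpha_{l-s}$. Then $\alpha_1=\gamma/2$ and $\alpha_l=\gamma\alpha_{l-1}$ for $l\ge2$, so $\alpha_h=\gamma^h/2$.

We claim the following. If $i\in\mathcal T$ has height $l$, and $U\subseteq\mathcal T$ contains neither $i$ nor any of its descendants, then $(i,T\cup U)$ has reach $2^{m-1}\alpha_l$.

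For $l=0$, this is the hypothesis for $m$. For $l\ge1$, list the descendants of $i$ in order of increasing depth and apply Lemma 2. Consider a descendant $j$ at distance $s$ from $i$, and let $T'$ be its conditioning set. Then $T'$ contains neither $j$ nor any descendant of $j$. By induction on height, $(j,T')$ has reach $2^{m-1}\alpha_{l-s}$.

Every walk from $i$ to $j$ with interior in $T'$ stays in $\mathcal T$. It crosses each edge of the path from $i$ to $j$ an odd number of times, and every other edge an even number of times. All terms of (8) for $\Gamma^\circ$ therefore have the same sign. The path itself is one of these walks, because its interior vertices precede $j$ in the list. Thus $|\Gamma^\circ_{ij\cdot T'}|\ge\theta^s$, and (9) gives $|\Gamma_{ij\cdot T'}|\ge\vartheta^s$.

There are $(d-1)^s$ descendants at distance $s$, and $(d-1)\vartheta=\gamma/2$. Summing proves the claim. In particular, $((v,m),T)$ has reach $2^{m-2}\gamma^h$.

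**Passage to $H_{m+1}$.** Let $z$ be the link vertex between $(v,m)$ and $(v,m+1)$. It has no neighbor in $T$. Under $\Gamma^\circ$, its partial covariances with these two vertices given $T$ are therefore $\pm\theta$.

Apply Lemma 2 twice with $r=1$, passing from $(v,m)$ to $z$ and then from $z$ to $(v,m+1)$. By (9), the pair $((v,m+1),T)$ has reach

$$
2^{m-2}\vartheta^2\gamma^h\ge2^m .
$$

The number of steps has been multiplied by at most a constant depending on $(d,h)$. ∎

## C Proof of Theorem 2

### C.1 Proof of part (a)

Rescale so that $\tau=1$. Let $S$ and $T$ be the supports of $\beta^*$ and $\widehat\beta$. Put $m=|T|$, $\Delta=\widehat\beta-\beta^*$ and $\xi=A^Tw$, so that $\|\xi\|_\infty\le1$.

Comparing the objective at $\widehat\beta$ and at $\beta^*$ gives

$$
\tfrac14\|\Delta\|_2^2\le\tfrac12\|A\Delta\|_2^2\le\langle\xi,\Delta\rangle+\tfrac12\sum_{l=m+1}^k\lambda_l^2\le\sqrt{2k}\,\|\Delta\|_2+\frac{\lambda_m^2}{16\omega^2}.
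$$

Hence $\|\Delta\|_2\le4\sqrt{2k}+\lambda_m/(2\omega)$. Let $q=A^T(y-A\widehat\beta)=\xi-\Gamma\Delta$. For every $j\in S\cup T$,

$$
|\Delta_j+q_j|\le1+\omega\|\Delta\|_2\le1+4\omega\sqrt{2k}+\frac{\lambda_m}2<\lambda_m. \tag{10}
$$

If $j\in T$, optimality in that coordinate gives $q_j=0$. Deleting the coordinate raises the loss by $\widehat\beta_j^2/2$ and lowers the penalty by $\lambda_m^2/2$, so $|\widehat\beta_j|\ge\lambda_m$. For $j\in T\setminus S$, this contradicts (10). Therefore $T\subseteq S$.

If $j\in S\setminus T$, then $m<k$. Adding that coordinate with value $q_j$ lowers the loss by $q_j^2/2$, so $|q_j|\le\lambda_{m+1}$. Combining these facts with (10),

$$
\|\Delta\|_\infty\le2\lambda_0\le(4+24\omega\sqrt k)\,e^{4k\omega^2}\le16\,e^{5k\omega^2}.\qquad∎
$$

### C.2 Proof of part (b)

Let $\nu=\omega/40\le1/80$, and choose a power of two $d$ with $64\le d\nu^2<128$. If $k<d$, take $\Gamma^\circ=I$. The claim then follows from Lemma 1(a) with reach $1$ and $t=\frac12$.

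Otherwise, form $M=\lfloor k/d\rfloor$ layers of $d$ indices, leaving the other indices isolated. Let $Q$ be a symmetric orthogonal $d\times d$ matrix with entries $\pm d^{-1/2}$, such as a normalized Sylvester–Hadamard matrix. Let $R$ have block $\nu Q/2$ between consecutive layers and zeros elsewhere. Set $\Gamma^\circ=I-R$, and note that $|||R|||_2\le\nu$.

There are no walks of length two between consecutive layers. For $i$ and $j$ in consecutive layers, (8) therefore gives

$$
|\Gamma^\circ_{ij\cdot T}|\ge\frac{\nu}{2\sqrt d}-\frac{\nu^3}{1-\nu}\ge\frac1d\Big(4-\frac{128}{79}\Big)\ge\frac2d .
$$

Let $i$ lie in layer $m$, and let $T\not\ni i$ lie in layers $m,\dots,M$. We claim that $(i,T)$ has reach $2^{m-1}$. This holds for $m=1$. The inductive step is Lemma 2, applied to the $d$ indices of layer $m-1$.

Lemma 1(a) now applies with $t=2^{M-2}\ge2^{k/d}/8$. Since $1/d\ge c\omega^2$, the result follows. ∎

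## D Proof of Theorem 3

### D.1 The design

The construction has integer parameters $M,L\ge2$, a real parameter $\zeta>0$, and powers of two $d\le\ell$, where $k/4<\ell\le k/2$.

Start with orthonormal *main columns*. Layer $0$ has $\ell$ of them, and each of the layers $1,\dots,M$ has $d$. To each index $i$ in layer $m\ge1$, assign a unit vector $f_i$ in the span of layer $m-1$ whose coordinates all have the same magnitude. Using distinct rows of a Hadamard matrix, we make the $f_i$ orthonormal.

Connect $z_{i,0}=x_i$ to $z_{i,L}=f_i$ through the additional columns

$$
z_{i,r}=\frac{\cos(\frac{\pi r}{2L})\,x_i+\sin(\frac{\pi r}{2L})\,f_i+\zeta e_{i,r}}{\sqrt{1+\zeta^2}},\qquad0<r<L,
$$

where the $e_{i,r}$ are new orthonormal directions. Passing between orthogonal vectors through many small angles is a familiar device in the study of products of projections (see, e.g., [9]). Define

$$
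g=\prod_{r=1}^L\langle z_{i,r-1},z_{i,r}\rangle^{-1}=\frac{(1+\zeta^2)^{L-1}}{\cos^L(\frac{\pi}{2L})},\qquad\Lambda=g\Big(1+\frac1L\Big).
$$

In an orthonormal basis, the matrix of columns is

$$
\begin{pmatrix}I&Z\\0&\frac{\zeta}{\sqrt{1+\zeta^2}}I\end{pmatrix},\qquad|||Z|||_2\le2\sqrt{\frac{L}{1+\zeta^2}}. \tag{11}
$$

We choose the parameters as follows.

- **Part (a).** Take $L=2$. By (11), a large constant $\zeta=\zeta(\omega)$ ensures $|||\Gamma^\circ-I|||_2\le\omega$. Take $d\in[k^{1/8},2k^{1/8})$ and $M=\lfloor\log k/(8\log\Lambda)\rfloor$. Then $\Lambda^{2M}\le k^{1/4}$.
- **Part (b).** Take $d=16$, $L=M=\lceil k^{1/7}\rceil$ and $\zeta=1/L$. Then $g\le e^{4/L}$ and $\Lambda^{2M}\le e^{10}$. By (11), the Gram matrix has condition number at most $CL^4\le k$.

In both cases, there are $\ell+MdL\le k$ columns. We add further orthonormal columns to bring the total to $k$. Put

$$
B=2\sqrt{Md},\qquad D=2gLB,\qquad a_0=\frac{\sqrt\ell}{2\log\ell}.
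$$

### D.2 Three consequences of the guarantee

In the next two lemmas, $T$ is a set of main indices in layers $1,\dots,M$, and $y\in V_T$.

**Lemma 4.** *Let $i\notin T$ lie in layer $m\ge1$, and suppose that $T$ avoids layer $m-1$. For every $t\in\mathbb R$, there is a finitely supported, mean-zero random vector $\xi\in V_T+\mathbb Rf_i$ with $\|\xi\|_2\le gLB$ such that*

$$
\phi(y+tx_i)\le\mathbb E\,\phi(y+gtf_i+\xi).
$$

*Proof.* Let $z=z_{i,r-1}$ and $z'=z_{i,r}$. Both are orthogonal to $V_T$, and $z$ is a column of the design. Let $S$ consist of $T$ and the index of $z$, so that $|S|\le Md$.

By (6), each of the estimates $\widehat\beta(y+tz\pm w)$ is supported in $S$ with probability at least $0.9$. By Markov's inequality, $\|P_Sw\|_2\le B$ with probability at least $3/4$. Fix a vector $w$ for which all three statements hold, and write $P_Sw=v+sz$ with $v\in V_T$. Convexity and (4) give

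$$
\phi(y+tz)\le\frac12\sum_\pm\phi(y+tz\pm w)\le\frac12\sum_\pm\phi\Big(y\pm v+\frac{t\pm s}{\langle z,z'\rangle}\,z'\Big).
$$

Apply this inequality successively for $r=1,\dots,L$, each time at the current point and with a new fair sign. Each stage adds a displacement of conditional mean zero. After amplification, its norm is at most $gB$. ∎

**Lemma 5.** *Let $i$ lie in layer $1$, and let $|t|\le a_0$. If $k$ is large, there is $v\in V_T$ with $\|v\|_2\le B$ such that*

$$
\phi(y+tf_i)\le\tfrac12\big(\phi(y+v)+\phi(y-v)\big).
$$

*Proof.* Write $2tf_i=\sum_jb_jx_j$, where $j$ ranges over layer $0$ and $|b_j|\le1/\log\ell$. Let $\chi_j$ be independent Bernoulli$(\frac12)$ variables, independent of $w$. Define

$$
Y=y+\sum_j\chi_jb_jx_j+w,\qquad Y'=y+\sum_j(1-\chi_j)b_jx_j-w .
$$

These vectors have the same distribution, and their average is $y+tf_i$.

Given $Y$, the odds of $\chi_j=1$ against $\chi_j=0$ are $\exp(b_j\langle x_j,Y\rangle-b_j^2/2)$. The event $\max_j|\langle x_j,Y\rangle|\le3\sqrt{\log\ell}$ has probability $1-o(1)$. On it, all these odds are at most $1+o(1)$. Both error terms depend only on $\ell$.

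Suppose that this event occurs and that $\widehat\beta(Y)$ selects an index outside $T$. The smallest such index is a function of $Y$. It is a false inclusion with conditional probability at least $1/(2+o(1))$, and with certainty if it is not in layer $0$. Averaging (6) over $\chi$ therefore gives

$$
\mathbb P\big(\operatorname{supp}\widehat\beta(Y)\not\subseteq T\big)\le0.2+o(1)\le\tfrac14 .
$$

Consequently, for some outcome, both $\widehat\beta(Y)$ and $\widehat\beta(Y')$ are supported in $T$, and $v=P_Tw$ has norm at most $B$. Since $P_TY=y+v$ and $P_TY'=y-v$, convexity and (4) prove the claim. ∎

**Lemma 6.** *Let $K'=k\max\{K,2\}$ and $V=V_{[k]}$. For all $y\in V$,*

$$
\Big|\phi(y)-\phi(0)-\tfrac12\|y\|_2^2\Big|\le9K'\|y\|_2 .
$$

*Proof.* The function $\phi$ depends only on the projection of its argument onto $V$, so we regard it as a function on $V$.

Fix $\mu\in V$, and regard it as the mean of the response. With positive probability, the event in (6) occurs and $\|P_{[k]}w\|_2\le2\sqrt k$. Hence there are $y_1\in V$ and $s_1\in\partial\phi(y_1)$, both within distance $K'$ of $\mu$.

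Now let $s_0\in\partial\phi(y_0)$ with $s_0\ne y_0$. Apply the previous paragraph with

$$
\mu=y_0+2K'\frac{s_0-y_0}{\|s_0-y_0\|_2}.
$$

Monotonicity of subgradients yields

$$
K'\|s_0-y_0\|_2\le\langle s_0-y_0,\,y_1-y_0\rangle\le\langle s_1-y_0,\,y_1-y_0\rangle\le9K'^2 .
$$

Thus every subgradient at $y_0$ is within $9K'$ of $y_0$. Integrating along the segment from $0$ to $y$ gives the result. ∎

### D.3 Main part of proof

We construct a random path from a distant point to the origin along which $\phi$ is a submartingale. Define

$$
a_m=\frac{a_0}{2g}\Big(\frac{\sqrt d}{\Lambda}\Big)^{m-1}\quad(1\le m\le M),\qquad
J=\frac{a_1^2\,\Lambda^{-2M}}{4(L+1)^2\,d\,D^2}.
$$

Substituting the definitions gives

$$
J\ge\frac{c\,k\,\Lambda^{-2M}}{g^4L^4d^2M\log^2k}.
$$

Hence $J\ge ck^{1/2}/\log^3k$ in part (a), and $J\ge ck^{2/7}/\log^2k$ in part (b). In both cases, for large $k$,

$$
D\le a_1\le\dots\le a_M\qquad\text{and}\qquad d^Me^{-J}=o(1/k). \tag{12}
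$$

**The process.** Fix $i_0$ in layer $M$. Start at $Y_0=a_Mx_{i_0}$, with a stack containing only $i_0$. The current point always lies in the span of the columns on the stack.

In each round, remove the top index $i$. Let $m$ be its layer, and let $T$ be the rest of the stack.

- If $m\ge2$, apply Lemma 4, and push the $d$ indices of layer $m-1$.
- If $m=1$, apply Lemma 4, and then Lemma 5 with a fair sign.

Stop when the stack is empty, in which case the current point is $0$. Stop early if a coordinate in some layer $m$ exceeds $a_m$ in magnitude.

The set $T$ always lies in layers $m,\dots,M$ and excludes $i$, so Lemma 4 applies. Lemma 5 applies because the coefficient of $f_i$ is then at most $ga_1+gLB\le a_0$ in magnitude. Each round adds a displacement of conditional mean zero and norm at most $D$. The process has finitely many outcomes, and the two lemmas give

$$
\phi(a_Mx_{i_0})\le\mathbb E\,\phi(Y_{\rm end}). \tag{13}
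$$

**Early stopping is rare.** The evolution of the stack is deterministic. Clearing an index of layer $m$ takes $1+d+\dots+d^{m-1}\le2d^{m-1}$ rounds.

Consider one occasion on which an index of layer $m<M$ is pushed. The deterministic part of its coordinate has magnitude at most

$$
\frac{g\,a_{m+1}}{\sqrt d}=a_m-\frac{a_m}{L+1}.
$$

Until the index is removed, its coordinate is otherwise affected only by the displacements, in at most $2d^m$ rounds. Set the displacements to zero after stopping. By the maximal Azuma–Hoeffding inequality, the coordinate exceeds $a_m$ in magnitude with probability at most

$$
2\exp\Big(-\frac{a_m^2}{4(L+1)^2d^mD^2}\Big)\le2e^{-J}.
$$

There are at most $2d^M$ pushes in total. By (12), the probability of early stopping is $o(1/k)$. Even in that event,

$$
\|Y_{\rm end}\|_2\le\sqrt k\,a_M+D\le2\sqrt k\,a_M .
$$

**Conclusion.** Suppose that $K'\le a_M/36$. Lemma 6 and (13) then give

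$$
\frac{a_M^2}4\le\phi(a_Mx_{i_0})-\phi(0)\le\mathbb E\,\phi(Y_{\rm end})-\phi(0)\le o(1/k)\cdot4k\,a_M^2,
$$

which is impossible for large $k$. Therefore $k\max\{K,2\}>a_M/36$.

In part (a), we have $\log a_M\ge(M-1)\log(\sqrt d/\Lambda)\ge c\log^2k$. In part (b), we have $a_M\ge e^{-5}4^{M-1}$ with $M\ge k^{1/7}$. Both stated bounds on $K$ follow for large $k$. ∎
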